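\documentclass[11pt]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,algorithm,algorithmic,hyperref}
\newcommand{\p}{\mathsf{p}}
\newcommand{\err}{\mathsf{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\NP}{\textbf{NP}}
\newcommand{\BPP}{\textbf{BPP}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\step}{\operatorname{step}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\viol}{\operatorname{viol}}
\newcommand{\col}{\operatorname{col}}

\begin{document}

\title{Overparametrized Deep Networks Are NP-Hard to Train,\\ and Optimal Subarchitectures Are Inapproximable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study how well the smallest neural network that fits a dataset can be approximated in polynomial time. For all constants $K$ and $\eps$, we show that it is \NP-hard, under randomized reductions, to tell apart two kinds of datasets in dimension $n$: those fit exactly by one hidden layer of $O(K/\eps)$ ReLU units, and those on which every ReLU network with $n^K$ parameters and depth $n^{1-\eps}$ has error at least $1/2-n^{-K}$. The result extends to networks with multiplication gates. For every fixed depth we also give a deterministic reduction whose inputs have logarithmic precision. Finally, given a trained network with $N$ parameters that contains an error-free subnetwork with $N^{\eps}$ parameters, it is \NP-hard under randomized reductions to find a model of any kind that takes $N^{1-\eps}$ bits and does noticeably better than guessing.
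\end{abstract}

\section{Introduction}

Training a neural network with three nodes is \NP-hard \cite{BR}, and yet networks with billions of parameters are trained every day. The usual explanation is that the hardness concerns a network of exactly the right size, while in practice one uses a much wider and deeper network than the task requires \cite{LSS}. The excess can often be removed afterwards: large networks tend to contain small subnetworks of comparable accuracy \cite{FC}.

De Wynter \cite{dW} formalized the search for the smallest, fastest and most accurate network as \emph{optimal subarchitecture extraction} (OSE), and asked whether it can be solved efficiently. That paper observes that the exact problem inherits the hardness of training, and proposes an approximation scheme under assumptions on the architecture and the loss. Without such assumptions, two questions remain. If a tiny network fits the data, can we efficiently find a polynomially larger, deep network that fits it? And if we are handed a large network that fits the data, can we shrink it to anywhere near the optimal size?

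We answer both questions negatively, assuming only that \NP{} is hard in the worst case. For the first, the depth may be almost as large as the input dimension. For the second, the output may be any model at all.

\subsection{Summary of Results}

Our main result, Theorem~\ref{thm:main}, concerns data in dimension $n$ that is fit exactly by a constant number of ReLU units in one hidden layer. It is \NP-hard to beat random guessing on such data with a network of size $n^K$ and depth $n^{1-\eps}$. The constant $K$ is arbitrary, and the network may have arbitrary real weights and skip connections. It may also multiply, provided that its depth times its algebraic degree is at most $n^{1-\eps}$. It follows that, even with no limit on the depth, one cannot efficiently find a ReLU network whose size is polynomial in the optimum.

Theorem~\ref{thm:compress} determines the approximability of compression. Keeping a trained network with $N$ parameters is trivially within a factor $N$ of the optimum, and no efficient algorithm improves the exponent.

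These two theorems use randomized reductions from a recent result of Hair and Sahai \cite{HS}, and the first uses numbers with polynomially many bits. Theorem~\ref{thm:det} needs none of this. It shows deterministically, with numbers of $O(\log n)$ bits, that data fit by $L+2$ hidden units is \NP-hard to fit with $L$ hidden layers of any polynomial width.

The idea behind the main theorem is to hide the label in the least significant digit of the input, beneath many random vectors of rapidly growing magnitude. A linear form obtained from an \NP{} witness usually vanishes on all of these vectors, and so reads off the label. When there is no witness, we show that a layer of polynomial width gets past only one of the vectors, or $d$ of them if it computes polynomials of degree $d$. The network runs out of layers before it reaches the label.

\subsection{Related Work}

Hardness of training a prescribed architecture goes back to Judd \cite{Judd} and to Blum and Rivest \cite{BR}; see \cite{GKMR,FH} for ReLU networks. Lee \cite{Lee} proves that exactly minimizing the number of neurons in two hidden layers is \NP-hard, for the task of approximating a given network in $L^p$.

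Some \NP-hardness results allow the hypothesis to be larger than the target. Alekhnovich et al.\ \cite{ABFKP} rule out learning DNFs by unions of halfspaces. Khot and Saket \cite{KhS} rule out weakly learning an intersection of two halfspaces by a function of constantly many halfspaces. Noisy halfspaces are hard to learn by halfspaces \cite{GR} and by polynomial thresholds of constant degree \cite{BGS}. All of these hypotheses are shallow. We know of no earlier \NP-hardness result that allows arbitrary polynomial size together with two or more hidden ReLU layers.

Hardness for every efficiently computable hypothesis is known under cryptographic assumptions \cite{KlS,DV,Tiegel}. In particular, Daniely and Vardi \cite{DV} treat targets with $\omega(1)$ hidden units, assuming local pseudorandom generators. Applebaum, Barak and Xiao \cite{ABX} exhibit barriers to deriving such statements from \NP-hardness. We reach the same target size under $\NP\not\subseteq\BPP$, and avoid the barriers through the restriction on depth and degree.

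For compression, the closest result is due to Hirahara \cite{Hir}, who used secret sharing to show that the shortest program consistent with a sample is \NP-hard to approximate within a factor of the form $n^{o(1)}$. See \cite{HN} for a sharp agnostic version in terms of a sampling parameter. Our proof of Theorem~\ref{thm:compress} follows Hirahara's plan. It gains the optimal exponent by using the gap of \cite{HS} and examples of nearly linear length.

The work of Hair and Sahai follows polynomial-factor hardness results for the closest vector problem by OpenAI and by Song; see \cite{HS} for the history. Hiding a bit with a dual codeword and sparse noise is an idea from the witness encryption scheme of Barta et al.\ \cite{BIOW}, which \cite{HS} makes unconditional for generic groups. A generic adversary can only test linear forms for equality. A network can also compare and multiply them, and our hierarchy of magnitudes is what deals with this. Spending one random vector per unit of degree is reminiscent of Viola's generator \cite{Viola}. Depth lower bounds for explicit functions of real inputs were proved by Telgarsky \cite{Tel}.

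\subsection{Outline}

Section~\ref{sec:ose} fixes the model and states the results. Section~\ref{sec:red} gives the main reduction, and Section~\ref{sec:analysis} analyzes it. Section~\ref{sec:compress} treats compression, and Section~\ref{sec:concl} discusses limitations. The deterministic reduction is in Appendix~\ref{app:det}.

\section{Optimal Subarchitecture Extraction}\label{sec:ose}

\subsection{Background}

Write $[m]=\{1,\dots,m\}$, $\relu(s)=\max(s,0)$ and $\step(s)=\one[s\ge0]$. Logarithms are in base two.

\begin{definition}
A \emph{network} $f\colon\R^n\to\{0,1\}$ is a directed acyclic graph whose nodes are the $n$ inputs and a set of \emph{units}. A unit is either the product of two earlier nodes or a \emph{neuron}. A neuron applies the identity, $\relu$ or $\step$ to its \emph{pre-activation}, an affine function of its predecessors with real coefficients. The output is a step neuron.

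The \emph{parameter size} $\p(f)$ is the number of edges plus the number of units. A \emph{subnetwork} is obtained by deleting edges and units, leaving the other weights unchanged.
\end{definition}

Up to a constant factor, $\p(f)$ is also the number of operations in a forward pass, which is the inference speed of \cite{dW}. We therefore do not track the latter separately.

\begin{definition}
The \emph{depth} of a node is the largest number of units on a path ending at it. The \emph{degree} of an input is $1$, and that of a step neuron is $0$. Any other neuron has the largest degree among its predecessors, and a product has the sum of their degrees. The depth and degree of a network are the maxima over its nodes.
\end{definition}

\begin{example}
A network without products has degree $1$; we call it a \emph{ReLU network}. This covers residual connections, convolutions and max-pooling. A layer of squared or gated ReLUs at most doubles the degree, and an attention layer with $\relu$ in place of softmax at most triples it. A stack of $\frac12\log n$ such layers has depth times degree below $n^{0.8}$ for large $n$.
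\end{example}

\begin{definition}
A \emph{dataset} $D$ is a finite multiset of pairs $(x,y)\in\R^n\times\{0,1\}$. The \emph{error rate} $\err(f,D)$ is the fraction of them with $f(x)\ne y$.
\end{definition}

\subsection{Complexity of OSE}

OSE asks for a network in a given search space that minimizes $\p$ and $\err$. We prove gaps in both objectives at once. The gaps apply to every search space that contains the small network of the \textsc{Yes} case and lies within the class of the \textsc{No} case. A randomized reduction runs in polynomial time and lands in the correct case with probability at least $2/3$.

\begin{theorem}\label{thm:main}
Fix $\eps\in(0,1)$ and an integer $K\ge1$. Given a dataset $D$ in $\Z^n$ whose entries have at most $n^4$ bits, it is \NP-hard under randomized reductions to distinguish:
\begin{description}
\item[\textsc{Yes}.] Some network $f$ with one hidden layer of $O(K/\eps)$ ReLU units has $\p(f)\le n^\eps$ and $\err(f,D)=0$.
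\item[\textsc{No}.] Every network $f$ with $\p(f)\le n^K$ and $\operatorname{depth}(f)\cdot\operatorname{degree}(f)\le n^{1-\eps}$ has $\err(f,D)\ge\frac12-n^{-K}$.
\end{description}
\end{theorem}

\begin{corollary}
Assume $\NP\not\subseteq\BPP$, and fix $c\ge1$ and $\eps\in(0,1)$.
\begin{enumerate}
\item No polynomial-time algorithm, given a dataset fit exactly by a ReLU network of size $s$, always finds a ReLU network of size at most $s^c$ and error at most $0.49$. The depth is unrestricted here.
\item Let $k(n)\to\infty$, however slowly. Networks with one hidden layer of at most $k(n)$ ReLU units cannot be weakly PAC learned in polynomial time by networks whose depth times degree is at most $n^{1-\eps}$.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first claim, apply Theorem~\ref{thm:main} with $K=1$ and $\eps'=1/(c+1)$. In the \textsc{Yes} case the output has size, and hence depth, at most $n^{c\eps'}=n^{1-\eps'}$. Checking its size and error distinguishes the cases.

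For the second, run the learner on the uniform distribution over $D$. The bit length of the examples has an exponent independent of $K$. So we may choose $K$ such that the learner runs in time $o(n^K)$ and has advantage greater than $n^{-K}$. As usual in PAC learning, the hypothesis can be evaluated in polynomial time, and we check it on $D$.\qed
\end{proof}

For the next result, fix any rule that interprets binary strings as classifiers on $\{0,1\}^n$. The strings may be programs of unbounded running time, or finite-precision networks with any activations.

\begin{theorem}\label{thm:compress}
Fix $\eps\in(0,1)$. Given a dataset $D$ in $\{0,1\}^n$ and a ReLU network $F$ with two hidden layers, $\p(F)=N$ and $\err(F,D)=0$, it is \NP-hard under randomized reductions to distinguish:
\begin{description}
\item[\textsc{Yes}.] Some subnetwork $f$ of $F$ has $\p(f)\le N^\eps$ and $\err(f,D)=0$.
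\item[\textsc{No}.] Every classifier described by at most $N^{1-\eps}$ bits has error at least $\frac12-\frac1N$ on $D$.
\end{description}
\end{theorem}

\begin{theorem}\label{thm:det}
Fix integers $L,K\ge1$. Given a dataset $D$ in $\Z^n$ whose entries have $O(\log n)$ bits, it is \NP-hard under deterministic many-one reductions to distinguish:
\begin{description}
\item[\textsc{Yes}.] Some network with one hidden layer of $L+2$ ReLU units has error $0$ on $D$.
\item[\textsc{No}.] Every ReLU network $f$ of depth at most $L+1$ with $\p(f)\le n^K$ has $\err(f,D)\ge\frac12-n^{-K}$.
\end{description}
\end{theorem}

\section{A Reduction to OSE}\label{sec:red}

We first put the source problem in a convenient form. We then define the random vectors that hide the label, and assemble the reduction.

\subsection{Sparse Codewords}

The \emph{weight} of a vector is its number of nonzero entries.

\begin{theorem}[Hair and Sahai {\cite[Theorem 1.6]{HS}}]\label{thm:hs}
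Fix $\delta\in(0,1)$ and a field. Given an integer matrix $H$ with $m$ columns and a positive integer $R$, it is \NP-hard to distinguish whether the kernel of $H$ over that field has a nonzero vector of weight at most $R$, or all its nonzero vectors have weight greater than $m^{1-\delta}R$.
\end{theorem}

\begin{lemma}\label{lem:normal}
Fix $\delta\in(0,1)$ and one of the fields $\mathbb Q$ and $\F_2$. Let $H$ have $m$ columns, at most $m$ rows, and integer entries of absolute value at most $2^m$, where $m$ exceeds any prescribed constant. It is \NP-hard to distinguish the \emph{sparse case}, where $\ker H$ has a nonzero vector of weight at most $m^\delta$, from the \emph{dense case}, where all its nonzero vectors have weight greater than $m^{1-\delta}$.
\end{lemma}
\begin{proof}
Take an instance of Theorem~\ref{thm:hs}. If $R\ge m^\delta$, it is decided by testing whether the kernel is zero, and we output a fixed instance. Otherwise $m\ge2$ and we already have the required gap. Replace the kernel by its $q$-th tensor power, where $q$ is least such that $m^q$ exceeds both the prescribed constant and the bit length of $H$. The length and the minimum weight are both raised to the power $q$. The new space is defined by applying $H$ along each axis, so the entries do not grow. Finally, discard dependent rows.\qed
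\end{proof}

\subsection{Masks}

Until the end of Section~\ref{sec:analysis}, let $H$ be as in Lemma~\ref{lem:normal} over $\mathbb Q$, with $\delta=\eps/5$ and $m$ sufficiently large. Let $k$ be the least odd integer with $k\ge(8K+4)/\delta$, and put
\[
n=km,\qquad T=\lceil m^{1-4\delta}\rceil,\qquad r=\lceil m^{2\delta}\rceil,\qquad \Lambda=2^m,\qquad A=2^{4m},\qquad B=2^{m^3}.
\]
Note that $n^{1-\eps}\le T<m$. We view $x\in\R^n$ as $k$ blocks $x^{(1)},\dots,x^{(k)}\in\R^m$, and write $\mathbf e_j$ for the standard basis vectors.

\begin{definition}
A \emph{direction} is a random vector $v\in\Z^n$ with independent blocks, each distributed as
\[
H^\top\rho+\sum_{q=1}^r\sigma_q\mathbf e_{j_q}.
\]
The \emph{positions} $j_q$ are uniform in $[m]$, the $\sigma_q$ and the entries of $\rho$ are uniform in $[\Lambda]$, and all are independent. A \emph{mask} is a vector $a=sv$, where $v$ is a direction and $s\in[\Lambda]$ is uniform and independent of $v$.
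\end{definition}

Every mask satisfies $\|a\|_\infty\le A$. In the dense case, no linear form is likely to be small on a direction.

\begin{lemma}\label{lem:linear}
Let $\eta=2^{-2m^2}$. In the dense case, every $g\in\R^n$ with $\|g\|_\infty\ge1$ satisfies
\[
\Pr_v\big[\,|\ip gv|<\eta/2\,\big]\le\exp(-m^\delta)+1/\Lambda .
\]
\end{lemma}
\begin{proof}
Let $c$ be a block of $g$ with $\|c\|_\infty\ge1$, and let $I=\{j:|c_j|\ge\eta\}$. We claim that $\|Hc\|_\infty\ge\eta$ or $|I|>m^{1-\delta}$. Suppose neither holds. No nonzero vector of $\ker H$ is supported in $I$, so the rows of $H$ and the vectors $\mathbf e_j$ with $j\notin I$ have rank $m$. Choose $m$ independent ones as the rows of an integer matrix $H'$. Then $\|H'c\|_\infty<\eta$, and Cramer's rule gives $\|c\|_\infty<m!\,2^{m^2}\eta\le1$, a contradiction.

Once the positions are fixed, $\ip gv$ is a linear form in independent uniform elements of $[\Lambda]$. By the claim, one of its coefficients has absolute value at least $\eta$, except with probability $(1-m^{-\delta})^r\le\exp(-m^\delta)$. Given the other variables, at most one value of the corresponding variable puts the form in $(-\eta/2,\eta/2)$.\qed
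\end{proof}

\subsection{Algorithm}

Algorithm~\ref{alg:red} draws examples $(x,y)$ of the form
\begin{equation}\label{eq:example}
x=B^Ta_1+B^{T-1}a_2+\dots+Ba_T+yb .
\end{equation}
It is useful to write this recursively, in terms of \emph{tails} $x_l$:
\begin{equation}\label{eq:tails}
x_{T+1}=yb,\qquad x_l=a_l+x_{l+1}/B,\qquad x=B^Tx_1 .
\end{equation}
Every tail lies in the cube $[-2A,2A]^n$.

\begin{algorithm}[h]
\caption{The reduction for Theorem~\ref{thm:main}.}\label{alg:red}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a matrix $H$ as in Lemma~\ref{lem:normal}.
\STATE Draw $b_0$ uniformly from $[\Lambda]^m$, and set $b=(b_0,\dots,b_0)\in\Z^n$.
\FOR{$M=n^{4K+1}$ independent repetitions}
\STATE Draw independent masks $a_1,\dots,a_T$ and an independent uniform bit $y$.
\STATE Add $(x,y)$ to $D$, with $x$ given by Equation~\ref{eq:example}.
\ENDFOR
\RETURN $D$
\end{algorithmic}
\end{algorithm}

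\section{Analysis}\label{sec:analysis}

We isolate a property of the examples that defeats deep networks, and show that it holds in the dense case. We then bound the running time, and the error in each of the two cases.

\subsection{The Settling Property}

The next definition and lemma apply to any distribution of the form in Equation~\ref{eq:example}, where $b$ is fixed, the $a_l$ are independent and finitely supported, and $y$ is an independent uniform bit.

\begin{definition}
A \emph{prefix} of length $l$ is a possible value of $(a_1,\dots,a_l)$. Its \emph{completions} are the possible values of $x$ given that prefix, with either label. A prefix \emph{settles} a function $P\colon\R^n\to\R$ if the sign of $P$, in $\{-1,0,1\}$, is the same on all its completions.

The distribution has the \emph{$(d,\tau)$-settling property} if, for every prefix of length $l\le T-d$ and every real polynomial $P$ of degree at most $d$, a random extension of the prefix to length $l+d$ settles $P$ with probability at least $1-\tau$.
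\end{definition}

\begin{lemma}\label{lem:layers}
Suppose the $(d,\tau)$-settling property holds. Every network $f$ of degree at most $d$ and depth $t\le T/d$ satisfies $\Pr[f(x)\ne y]\ge(1-\tau\,\p(f))/2$.
\end{lemma}
\begin{proof}
Call a prefix of length $id$ \emph{good} if it settles the pre-activations of all neurons of depth at most $i$. The empty prefix is good.

Fix a good prefix of length $id$, with $i<t$. On its completions, each step neuron of depth at most $i$ is constant, and each ReLU neuron of depth at most $i$ is either always zero or always equal to its pre-activation. By induction along the graph, every node of depth at most $i$ agrees on these completions with a polynomial whose degree is at most that of the node. Hence each pre-activation at depth $i+1$ agrees on them with a polynomial of degree at most $d$, which is determined by the prefix.

The extension to length $(i+1)d$ therefore fails to be good with probability at most $\tau$ times the number of neurons at depth $i+1$. Summing over $i$, the prefix of length $td$ is good with probability at least $1-\tau\,\p(f)$. Such a prefix determines $f(x)$, while $y$ remains uniform.\qed
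\end{proof}

To establish the property, we follow a polynomial through the recursion in Equation~\ref{eq:tails}. For $P\ne0$, let $\ord(P)$ be the least degree of a monomial whose coefficient has the largest absolute value. Each mask lowers this number.

\begin{lemma}\label{lem:order}
Assume the dense case. Let $P\ne0$ be a polynomial in $n$ variables of degree at most $m$, let $a$ be a mask, and let $\widetilde P(z)=P(a+z/B)$. With probability at least $1-2\exp(-m^\delta)$, both of the following hold:
\begin{enumerate}
\item $\ord(\widetilde P)\le\max(\ord(P)-1,0)$;
\item if $\ord(P)\le1$, then $\widetilde P$ has no zero in $[-2A,2A]^n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Scale $P$ so that its largest coefficient has absolute value $1$, and put $j=\max(\ord(P)-1,0)$. In multi-index notation,
\[
\widetilde P(z)=\sum_\alpha B^{-|\alpha|}P_\alpha(a)\,z^\alpha,\qquad\text{where }P_\alpha=\partial^\alpha P/\alpha!\,.
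\]
There is an $\alpha$ with $|\alpha|=j$ such that $|P_\alpha(0)|\ge1$ or $\|\nabla P_\alpha(0)\|_\infty\ge1$. Indeed, if $\ord(P)=0$, take $\alpha=0$. Otherwise, write a monomial of degree $j+1$ with coefficient $\pm1$ as $z^\alpha z_i$; then $|\partial_iP_\alpha(0)|=\alpha_i+1$.

Let $a=sv$, and consider the univariate polynomial $q(s)=P_\alpha(sv)$, of degree at most $m$. Its two lowest coefficients are $P_\alpha(0)$ and $\ip{\nabla P_\alpha(0)}v$. By Lemma~\ref{lem:linear}, one of them has absolute value at least $\eta/2$, except with probability $\exp(-m^\delta)+1/\Lambda$. Fix such a $v$, and set
\[
\mu=\frac{\eta}{2(m+1)(\Lambda+1)^m}.
\]
At most $m$ values $s\in[\Lambda]$ have $|q(s)|<\mu$. Otherwise we could interpolate $q$ at $m+1$ of them; each Lagrange basis polynomial has coefficients bounded by $(\Lambda+1)^m$, so all coefficients of $q$ would be smaller than $\eta/2$. Altogether $|P_\alpha(a)|\ge\mu$, except with probability $\exp(-m^\delta)+(m+1)/\Lambda\le2\exp(-m^\delta)$.

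In that event, $\widetilde P$ has a coefficient of absolute value at least $\mu B^{-j}$ in degree $j$. On the other hand, $P$ has at most $(n+1)^m$ monomials, so every coefficient of $P(a+z)$ is bounded by $G=((n+1)(A+1))^m$. The coefficients of $\widetilde P$ in degrees above $j$ are thus bounded by $GB^{-j-1}$. Both $G$ and $1/\mu$ are $2^{O(m^2)}$, while $B=2^{m^3}$, and the first claim follows.

If $\ord(P)\le1$, then $j=0$. On the cube, the nonconstant terms of $\widetilde P$ contribute at most $(n+1)^m(2A)^mG/B<\mu$ in absolute value, which proves the second claim.\qed
\end{proof}

\begin{lemma}\label{lem:settle}
In the dense case, for every $b_0$ and every $1\le d\le T$, the distribution of examples in Algorithm~\ref{alg:red} has the $(d,\,2d\exp(-m^\delta))$-settling property.
\end{lemma}
\begin{proof}
Fix a prefix of length $l\le T-d$ and a polynomial $P$ of degree at most $d$; we may assume $P\ne0$. Given the prefix, $x$ is an invertible affine function of $x_{l+1}$. So $P(x)=Q_0(x_{l+1})$ for a nonzero polynomial $Q_0$ of degree at most $d$. Define $Q_i(z)=Q_{i-1}(a_{l+i}+z/B)$, so that $P(x)=Q_i(x_{l+i+1})$.

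The mask $a_{l+i}$ is independent of $Q_{i-1}$, so we may apply Lemma~\ref{lem:order} $d$ times. Except with probability $2d\exp(-m^\delta)$, we get $\ord(Q_{d-1})\le1$, and then $Q_d$ has no zero in the cube. The cube is connected and contains every possible tail, so $P$ is settled.\qed
\end{proof}

\subsection{Time Complexity}

Every example has $\|x\|_\infty\le2AB^T$, so its entries have at most $m^4\le n^4$ bits. Algorithm~\ref{alg:red} draws $MT$ masks and does polynomially many operations on integers of this length. It runs in polynomial time for fixed $K$ and $\eps$.

\subsection{Error Bounds}

\begin{lemma}\label{lem:yes}
In the sparse case, $D$ is a \textsc{Yes} instance with probability $1-o(1)$.
\end{lemma}
\begin{proof}
Fix a nonzero $w\in\ker H$ of weight at most $m^\delta$. Except with probability $1/\Lambda$ we have $\ip w{b_0}\ne0$, and we scale $w$ so that $\ip w{b_0}=1$.

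Call a block of an example \emph{clean} if none of the $Tr$ positions drawn for it lies in the support of $w$. Since $\ip w{H^\top\rho}=0$, a clean block satisfies $\ip w{x^{(i)}}=y$. The blocks fail to be clean independently, each with probability at most $Trm^{\delta-1}\le4m^{-\delta}$. So the probability that some example lacks a majority of clean blocks is at most
\[
M\cdot2^k(4m^{-\delta})^{k/2}\le(km)^{4K+1}\,4^k\,m^{-4K-2}=o(1).
\]
Consider the network
\[
f(x)=\step\Big(\sum_{i=1}^k\big[\relu(\ip w{x^{(i)}})-\relu(\ip w{x^{(i)}}-1)\big]-\frac k2\Big).
\]
Each bracket lies in $[0,1]$, and equals $y$ on a clean block. Hence $f$ is correct whenever a majority of the blocks are clean. It has $2k=O(K/\eps)$ hidden units, and $\p(f)=O(km^\delta)\le n^\eps$.\qed
\end{proof}

\begin{lemma}\label{lem:no}
In the dense case, $D$ is a \textsc{No} instance with probability $1-o(1)$.
\end{lemma}
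\begin{proof}
Fix $b_0$ and put $W=n^K$. By Lemmas~\ref{lem:layers} and~\ref{lem:settle}, every network of size at most $W$ whose depth times degree is at most $n^{1-\eps}\le T$ errs on a random example with probability at least
\[
\tfrac12-WT\exp(-m^\delta)=\tfrac12-o(n^{-K}).
\]

It remains to pass to the sample. A family of classifiers with $W$ real parameters, evaluated with $W'$ arithmetic operations and comparisons, has VC dimension $O(WW')$ \cite{GJ}. For a fixed graph with fixed unit types this is $O(W^2)$, and there are $W^{O(W)}$ such graphs of size at most $W$. By Sauer's lemma, all these networks together induce $M^{O(W^2)}$ labelings of any $2M$ points. The Vapnik--Chervonenkis inequality shows that, with probability $1-o(1)$, all their errors on $D$ are within $O(W\sqrt{\log M/M})=o(n^{-K})$ of their expectations.\qed
\end{proof}

Lemmas~\ref{lem:normal}, \ref{lem:yes} and~\ref{lem:no} prove Theorem~\ref{thm:main}.

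\section{Compressing a Trained Network}\label{sec:compress}

We now prove Theorem~\ref{thm:compress}. As in \cite{Hir}, we split the label into shares and encrypt each share with its own random key. A short classifier cannot store enough of the keys.

\subsection{The Instance}

Take $H$ from Lemma~\ref{lem:normal} over $\F_2$, with $\delta=\eps/2$. Let $\ell=m^{1-\delta}$ and $\lambda=\lceil12\log m\rceil$. Let $H_*$ be block diagonal with ten copies of $H$. Draw, once and uniformly, a vector $b\in\F_2^{10m}$ and keys $\kappa_1,\dots,\kappa_{11m}\in\F_2^\lambda$.

To generate an example, draw a uniform label $y$ and shares $s\in\F_2^{11m}$ as follows. The first $10m$ shares are $H_*^\top\rho+yb$, with $\rho$ uniform. The last $m$ are uniform subject to $\sum_{j=1}^{11m}s_j=y$. Then draw uniform $r_1,\dots,r_{11m}\in\F_2^\lambda$, and let
\[
x=\big(r_j,\ s_j+\ip{\kappa_j}{r_j}\big)_{j\in[11m]}\in\{0,1\}^n,\qquad n=11m(\lambda+1).
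\]
The dataset $D$ consists of $m^6$ independent examples.

The share $s_j$ is the parity of a set $S_j$ of coordinates in the $j$-th block of $x$, namely the support of $\kappa_j$ and the last coordinate. The first hidden layer of $F$ is one unit computing the integer $\sigma=\sum_j\sum_{i\in S_j}x_i$. The rest of $F$ computes
\[
\step\Big(\relu(\sigma)+2\sum_{q=1}^n(-1)^q\relu(\sigma-q)-\tfrac12\Big),
\]
which is $\sigma\bmod2$. Thus $\err(F,D)=0$ and $N=\Theta(m\log m)$. In particular $N^{1-\eps}\le\ell$ for large $m$.

\subsection{Error Bounds}

\begin{lemma}\label{lem:keys}
Assume the dense case, and fix $b$ and a classifier $h$. Let $G$ be the set of key tuples for which $\Pr[h(x)\ne y]<\frac12-m^{-2}$. Then $G$ has density at most $2^{-\lambda\ell/2}$.
\end{lemma}
\begin{proof}
Any set of at most $\ell$ shares is uniform and independent of $y$. This is because any $\ell$ or fewer columns of $H_*$ are independent, and the set omits one of the last $m$ shares.

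Suppose that $G$ has larger density, and let $\kappa$ be uniform in $G$. We pass to a blockwise dense distribution as in \cite{GLMWZ}. Choose an inclusion-maximal $I\subseteq[11m]$ for which some value $\alpha$ has $\Pr[\kappa_I=\alpha]\ge2^{-\lambda|I|/2}$; the empty set qualifies. This probability is less than $2^{\lambda\ell/2-\lambda|I|}$, so $|I|<\ell$. Condition on $\kappa_I=\alpha$. By maximality, for every nonempty $J$ disjoint from $I$, each value of $\kappa_J$ now has probability at most $2^{-\lambda|J|/2}$.

Let $U=(\ip{\kappa_j}{r_j})_{j\notin I}$, and let $\kappa'$ be an independent copy of $\kappa$. For each such $J$,
\[
\E_r\Big[\big(\E_\kappa(-1)^{\sum_{j\in J}U_j}\big)^2\Big]=\Pr[\kappa_J=\kappa'_J]\le2^{-\lambda|J|/2}.
\]
By Parseval's identity and Cauchy--Schwarz, replacing $U$ by an independent uniform string changes the distribution of $(r,U)$ by at most
\[
\tfrac12\big((1+2^{-\lambda/2})^{11m}-1\big)^{1/2}\le m^{-2}
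\]
in total variation. The pair $(r,U)$ is independent of $(s,y)$. After the replacement, $x$ reveals only the shares in $I$, so it is independent of $y$ and $h$ has error exactly $1/2$. The average error of $h$ over the conditioned keys is therefore at least $\frac12-m^{-2}$. But all those keys lie in $G$, a contradiction.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:compress}]
In the sparse case, place a nonzero kernel vector of weight at most $m^\delta$ in each of the ten blocks in turn. With probability $1-2^{-10}$, one of these ten vectors $w\in\ker H_*$ has $\ip wb=1$. The shares in its support then sum to $y$. In $F$, keep only the input edges from the sets $S_j$ with $w_j=1$. There are at most $\nu=m^\delta(\lambda+1)$ of these edges, so we may also delete the units with $q>\nu$. The resulting subnetwork has no error, and its size is $O(\nu)\le N^\eps$.

In the dense case, there are fewer than $2^{\ell+1}$ descriptions of length at most $\ell$. By Lemma~\ref{lem:keys}, with probability $1-o(1)$ over the keys, each of them has expected error at least $\frac12-m^{-2}$. By Hoeffding's inequality, except with probability $2^{\ell+1}\exp(-2m^2)=o(1)$, each has error at least $\frac12-2m^{-2}\ge\frac12-\frac1N$ on $D$.\qed
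\end{proof}

\section{Conclusion}\label{sec:concl}

Polynomial overparametrization does not remove the worst-case hardness of training, even at nearly linear depth, and access to a trained network does not make near-optimal compression feasible. Guarantees for OSE must therefore come from assumptions on the data or the loss. This is consistent with \cite{dW}, whose scheme either assumes strong convexity or competes only with the weights that the optimizer can reach.

The main theorem has three limitations. First, it bounds the depth. A ReLU network of sufficiently large polynomial depth can extract the bits of its input and simulate any polynomial-size circuit, so removing the bound means confronting the barriers of \cite{ABX}. Second, it does not cover exact sigmoid or softmax units; these are covered only at finite precision, by Theorem~\ref{thm:compress}. Third, the hard datasets have small margins. In Theorem~\ref{thm:det} the relative margin is inverse polynomial, but its exponent grows with $L$ and $K$. It would be interesting to know how much overparametrization is needed when this exponent is fixed in advance.

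\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:det}}\label{app:det}

We use Equation~\ref{eq:example} and Lemma~\ref{lem:layers} with different masks; all other notation is local to this appendix. An input is now a tuple of polynomials, and the small network evaluates them at a satisfying assignment. The difficulty is to make the failure probability $\tau$ an arbitrarily small power of the dimension. We achieve this by a recursion that multiplies $\log(1/\tau)$ by about four, and the logarithm of the dimension by about three.

\subsection{Background}

\begin{theorem}[Dinur et al.\ \cite{DFKRS}]
There is a constant $q$ with the following property. Given $J$ constraints, each on at most $q$ variables over an alphabet of size $Q=2^{\Theta(\sqrt{\log J})}$, it is \NP-hard to distinguish whether all of them can be satisfied, or at most a $2/Q$ fraction can.
\end{theorem}

We call the second case \emph{unsatisfiable}, and assume that $J$ is large. By adding symbols that violate every constraint, we make $Q$ a power of two, with soundness $4/Q$. An assignment $z$ is then a string of bits.

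We use explicit expanders and two standard facts about random walks on them \cite[Chapter 4]{Vad}. The first is the Chernoff bound for walks. The second is that a walk with $s$ vertices stays inside a set of density $\mu$ with probability at most $(\mu+\lambda)^s$, where $\lambda$ bounds the nontrivial normalized eigenvalues in absolute value.

Put an expander of degree $Q^{O(1)}$ with $\lambda\le Q^{-1/2}$ on the constraints, and let $s=\lceil4\log J/\log Q\rceil$. A \emph{window} is the set of all bits read by the constraints on a walk with $s$ vertices. It has at most $w=qs\log Q=O(\log J)$ bits. The number of walks times $2^w$ is at most $J^{c}$, for an absolute integer constant $c$.

An \emph{$e$-term} is a product of $e$ functions of $z$ with values in $[-1,1]$, each depending on one window. An \emph{$e$-monomial} is the product of a set of bits covered by $e$ windows. It is an $e$-term, and there are at most $J^{ce}$ of them. By M\"obius inversion, an $e$-term is a combination of $e$-monomials whose coefficients have total absolute value at most $4^{ew}$, and an integer-valued function has integer monomial coefficients.

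Let $V_j$ be the indicator that constraint $j$ is violated; it is a $1$-term. For real functions $u,g$ of $z$, define
\[
\ip ug=\sum_zu(z)g(z),\qquad\|u\|_e=\max_{g\text{ an $e$-term}}|\ip ug|,\qquad\viol_e(u)=\max_j\|uV_j\|_e .
\]
Both seminorms are nondecreasing in $e$. Say that $g$ has \emph{cost} $(R,\Gamma)$ if it is a combination of $R$-terms whose coefficients have total absolute value at most $\Gamma$. In that case
\begin{equation}\label{eq:cost}
\|ug\|_e\le\Gamma\|u\|_{e+R},\qquad\viol_e(ug)\le\Gamma\viol_{e+R}(u).
\end{equation}

We need two probabilistic lemmas. Given a seminorm and a finitely supported random vector $U$, let $\col_r(U)=\Pr[\|U-U'\|\le r]$, where $U'$ is an independent copy.

\begin{lemma}\label{lem:col}
If $U$ and $W$ are independent, then $\Pr[\|U-W\|\le r]^2\le\col_{2r}(U)\col_{2r}(W)$. Consequently, if $U$ is a mixture of random vectors $U_\omega$, then $\col_r(U)^{1/2}\le\E_\omega\col_{2r}(U_\omega)^{1/2}$.
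\end{lemma}
\begin{proof}
Let $I$ be the indicator of $\|U-W\|\le r$. Put $f(x)=\Pr[\|x-W\|\le r]$ and $g(x)=\Pr[\|U-x\|\le r]$. By Cauchy--Schwarz,
\[
(\E I)^2\le\E\big[I\,g(W)/f(U)\big]\cdot\E\big[I\,f(U)/g(W)\big],
\]
where the integrands are zero when $I=0$. When $I=1$ we have $g(W)\le\Pr_{U'}[\|U'-U\|\le2r]$. Also $\E_W[I/f(U)]\le1$. So the first factor is at most $\col_{2r}(U)$, and the second is symmetric. For the consequence, apply this to each pair of mixture components.\qed
\end{proof}

\begin{lemma}\label{lem:spread}
Given $\nu$ and $\beta\in(0,1/2)$, one can construct in time $(\nu/\beta)^{O(1)}$ a list of vectors $\rho\in\Z_{\ge0}^\nu$ with entries at most $\beta^{-O(1)}$, such that $\Pr_\rho[\,|\ip\rho v-\theta|\le\|v\|_2\,]\le\beta$ for all real $v\ne0$ and $\theta$.
\end{lemma}
\begin{proof}
Let $\|v\|_2=1$, and take a $4$-wise independent family of vectors $h\in\{\pm1\}^\nu$ of polynomial size. Call $h$ \emph{good} if $1/2\le|\ip hv|\le4$. By the Paley--Zygmund and Chebyshev inequalities, at least a $3/16-1/16=1/8$ fraction is good.

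Let $h_1,\dots,h_p$ be a random walk on a constant-degree expander on the family. Let $\xi\in\{0,1\}^p$ be uniform, and put $\rho=\sum_{j=1}^p32^j(\xi_jh_j+\one)$. Except with probability $2^{-\Omega(p)}$, at least $p/16$ of the $h_j$ are good. Fix such a walk, and fix $\xi_j$ at the other indices. Two distinct settings of the remaining bits give values of $\ip\rho v$ that differ by at least $32^j(1/2-4/31)>2$, where $j$ is the last index at which they differ. So at most one setting is within $1$ of $\theta$. Take $p$ to be a large multiple of $\log(1/\beta)$.\qed
\end{proof}

\subsection{Coins}

\begin{definition}
Let $\Delta\ge R$ and $\beta,\gamma\in(0,1]$. An \emph{$(R,\Delta,\beta,\gamma)$-coin} is a uniformly random member $X$ of a list of $\pm1$-valued functions of $z$, each of cost $(R,1/\gamma)$, with the following property in the unsatisfiable case. For all $e\ge0$, $r>0$ and $u$ such that
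\begin{equation}\label{eq:hyp}
\|u\|_e\ge r\quad\text{and}\quad\viol_{e+\Delta}(u)\le\gamma r,
\end{equation}
independent copies $X,X'$ satisfy $\Pr[\,\|uX-uX'\|_{e+\Delta}\le\gamma r\,]\le\beta^2$.
\end{definition}

The first coin comes from list decoding, in the manner of \cite{ABSS}.

\begin{lemma}\label{lem:base}
A $(1,\,2,\,J^{-1/3}/3,\,4^{-w-1})$-coin can be constructed in polynomial time.
\end{lemma}
\begin{proof}
Let $S$ be the window of a random walk, and put $X(z)=\chi(z_S)$. Here the truth table of $\chi\colon\{0,1\}^S\to\{\pm1\}$ is drawn from a $(1/J)$-biased space of polynomial size \cite{NN}.

Assume Equation~\ref{eq:hyp}, scaled so that $r=1$. Choose an $e$-term $g$ with $|\ip ug|\ge1$. Call a value $a$ \emph{live} for the variable $z_i$ if $\|u\one[z_i=a]\|_{e+1}\ge2^{-w-1}$. For every constraint $j$ we have $|\ip u{g(1-V_j)}|\ge1/2$. So the indicator $I$ of some satisfying assignment to its variables has $|\ip u{gI}|\ge2^{-w-1}$. Since $gI$ is an $(e+1)$-term, all values in that assignment are live.

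Call a constraint \emph{thin} if each of its variables has fewer than $\log J$ live values. Choosing random live values satisfies each thin constraint with probability at least $(\log J)^{-q}$. So the fraction of thin constraints is at most $4(\log J)^q/Q\le Q^{-1/2}$. The walk meets only thin constraints with probability at most $(2Q^{-1/2})^s\le1/J$.

Otherwise, $S$ contains a variable $z_i$ with at least $\log J$ live values. For each live $a$, the triangle inequality gives a pattern $\pi_a\in\{0,1\}^S$ that assigns $a$ to $z_i$ and has $\|u\one[z_S=\pi_a]\|_{e+1}\ge2^{-2w-1}$. Consider two copies $X,X'$ with this window. If $\chi(\pi_a)\ne\chi'(\pi_a)$, multiplying by $\one[z_S=\pi_a]$ shows that $\|u(X-X')\|_{e+2}\ge4^{-w}>2\gamma$. The tables agree on all the $\pi_a$ with probability at most $2/J$. By Lemma~\ref{lem:col}, the square root of the collision probability is at most $1/J+\sqrt{2/J}\le J^{-1/3}/3$.\qed
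\end{proof}

\begin{lemma}\label{lem:split}
Let $X,X'$ be independent copies of a coin. Assume the unsatisfiable case and Equation~\ref{eq:hyp}. For each $\sigma=\pm1$,
\[
\Pr\Big[\big\|u\tfrac{X+\sigma X'}2\big\|_{e+\Delta}\le\tfrac{\gamma r}4\Big]\le\beta^2,\qquad
\Pr\Big[\big\|u\tfrac{1+\sigma X}2\big\|_{e+\Delta}\le\tfrac{\gamma r}4\Big]\le\beta .
\]
The first event never occurs for both values of $\sigma$ at once.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:col} to $uX$ and $-\sigma uX'$, and then to $uX$ and the constant $-\sigma u$. For the last claim, $u=(uX)X$ and Equation~\ref{eq:cost} give $\|uX\|_{e+\Delta}\ge\gamma r$. The two functions $u(X\pm X')/2$ sum to $uX$.\qed
\end{proof}

The next construction is a two-level version of the quadratic ``sort'' function, whose iterates are studied in \cite{OSTWZ}.

\begin{lemma}\label{lem:amp}
From an $(R,\Delta,\beta,\gamma)$-coin with $\beta\le1/3$, one obtains a $(3R,\,3\Delta+4R,\,11\beta^4,\,\gamma^7/32)$-coin using eight independent copies.
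\end{lemma}
\begin{proof}
Name the copies $X_1,\dots,X_4$ and $Y_{\sigma\sigma'}$, for $\sigma,\sigma'=\pm1$. Put
\[
F_\sigma=\frac{X_1+\sigma X_2}2,\qquad G_{\sigma'}=\frac{X_3+\sigma'X_4}2,\qquad Z=\sum_{\sigma,\sigma'}F_\sigma G_{\sigma'}Y_{\sigma\sigma'} .
\]
At every $z$, exactly one product $F_\sigma G_{\sigma'}$ is nonzero, and it equals $\pm1$. So $Z$ is $\pm1$-valued, and it has cost $(3R,4\gamma^{-3})$.

Let $\gamma'=\gamma^7/32$ and $\Delta'=3\Delta+4R$. Suppose that $\|u\|_e\ge1$ and $\viol_{e+\Delta'}(u)\le\gamma'$. By Equation~\ref{eq:cost}, each of $u$, $uF_\sigma$ and $uF_\sigma G_{\sigma'}$ has $\viol_{e+3\Delta}$ at most $\gamma^3/16$. This gives the second half of Equation~\ref{eq:hyp} in every use below.

Call $\sigma$ \emph{active} if $\|uF_\sigma\|_{e+\Delta}>\gamma/4$. Call $(\sigma,\sigma')$ active if, in addition, $\|uF_\sigma G_{\sigma'}\|_{e+2\Delta}>\gamma^2/16$. Let $\ell$ be the number of active pairs; it depends only on $X_1,\dots,X_4$.

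Fix $X_1,\dots,X_4$, and form $Z,Z'$ from independent $Y,Y'$. We have
\[
(Z-Z')(F_\sigma G_{\sigma'})^2=F_\sigma G_{\sigma'}(Y_{\sigma\sigma'}-Y'_{\sigma\sigma'}),
\]
and the squared factor has cost $(4R,\gamma^{-4})$. So $\|u(Z-Z')\|_{e+\Delta'}\le2\gamma'$ implies that
\[
\|uF_\sigma G_{\sigma'}(Y_{\sigma\sigma'}-Y'_{\sigma\sigma'})\|_{e+3\Delta}\le\gamma^3/16
\]
for all four pairs. These four events are independent, and for an active pair the probability is at most $\beta^2$. By Lemma~\ref{lem:col}, it remains to show that $\E\beta^\ell\le11\beta^4$.

We use Lemma~\ref{lem:split}. If both values of $\sigma$ are active, then $\ell\ge2$, and $\ell=4$ except with conditional probability $4\beta^2$. Otherwise exactly one is active, which has probability at most $2\beta^2$. In that case $\ell\ge1$, and $\ell=2$ except with conditional probability $2\beta^2$. Hence $\E\beta^\ell\le(\beta^4+4\beta^4)+2\beta^2(\beta^2+2\beta^3)\le11\beta^4$.\qed
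\end{proof}

Note that $3\cdot11\beta^4\le(3\beta)^4$. Starting from Lemma~\ref{lem:base} and iterating a constant number $h$ of times, we obtain in polynomial time a coin with
\begin{equation}\label{eq:coin}
R=3^h,\qquad\Delta=3^h(2+4h/3),\qquad\beta=J^{-4^h/3},\qquad\gamma=J^{-O(1)} .
\end{equation}

\subsection{The Reduction}

Let $T=L+1$, $k=L+2$ and $\kappa=k(\Delta+R)+1$. An input $x$ is a tuple $(x^{(1)},\dots,x^{(k)})$ of combinations of $T\kappa$-monomials, written as a vector of coefficients. We pad it with zeros to dimension $n=kJ^{cT\kappa}$. Since $4^h/\kappa\to\infty$, we can fix $h$, depending only on $L$ and $K$, so that
\begin{equation}\label{eq:choice}
(k+1)\beta\le n^{-2K}.
\end{equation}

To draw $a_l$, let $e=(T-l)\kappa$, take independent copies $X_1,\dots,X_k$ of the coin in Equation~\ref{eq:coin}, and set
\[
\Pi_i=\frac{1+X_i}2\prod_{j\ne i}\frac{1-X_j}2,\qquad
a_l^{(i)}=\sum_g\rho_{i,g}\,\Pi_i\,g+\sum_{j=1}^J\sum_{g'}\rho_{i,j,g'}\,V_j\,g' .
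\]
Here $g$ ranges over the $(e+k\Delta)$-monomials and $g'$ over the $(e+\kappa-1)$-monomials. The whole vector $\rho$ is drawn independently from Lemma~\ref{lem:spread}, with parameter $\beta$. Each $a_l^{(i)}$ is an integer combination of $(e+\kappa)$-monomials.

Let every block of $b$ be the constant function $1$. Let $A=J^{O(1)}$ bound the $\ell_1$ norms of $b$ and of all the $a_l$. Put $\omega=(\gamma^2/4)^k$ and $\eta=4^{-T\kappa w}\omega$, and let $B$ be the least integer above $2A/\eta$. The dataset $D$ lists the example in Equation~\ref{eq:example} for every outcome of the random choices. There are polynomially many outcomes, and all entries are bounded by $J^{O(1)}$. The reduction is therefore deterministic and polynomial, and the entries have $O(\log n)$ bits.

\begin{lemma}\label{lem:detyes}
If the constraints are satisfiable, then $D$ is a \textsc{Yes} instance.
\end{lemma}
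\begin{proof}
Let $z$ satisfy them, so that every $V_j(z)$ is zero. The values $\Pi_i(z)$ lie in $\{0,1\}$, and at most one of them is $1$. So for each $l$, the numbers $a_l^{(i)}(z)$ are nonnegative and at most one is nonzero. Since $T<k$, we get $\min_ix^{(i)}(z)=y$. Evaluation at $z$ is a linear function of the coefficients. Hence $\step\big(\frac12-\sum_{i=1}^k\relu(1-x^{(i)}(z))\big)$ is a network of the required form, and it outputs $y$.\qed
\end{proof}

\begin{lemma}\label{lem:detno}
In the unsatisfiable case, the uniform distribution on $D$ has the $(1,(k+1)\beta)$-settling property.
\end{lemma}
\begin{proof}
Fix a prefix of length $l-1$ and an affine function $P$ with linear part $\varphi$. Let $e=(T-l)\kappa$. The tail $x_{l+1}$ involves only $e$-monomials, and has $\ell_1$ norm at most $2A$. If $\varphi$ vanishes on the coordinates of the $e$-monomials, then every $a_l$ settles $P$. Otherwise, scale $P$ so that the largest entry of $\varphi$ on those coordinates has absolute value $1$, say in block $i$. Then $P(x)$ is a positive multiple of
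\[
\ip\varphi{a_l}-\theta+\ip\varphi{x_{l+1}}/B ,
\]
where $\theta$ depends only on the prefix. The last summand has absolute value less than $\eta$. So $P$ is settled whenever $|\ip\varphi{a_l}-\theta|>\eta$.

Monomials are linearly independent. Hence there is a function $u$ such that, for every $T\kappa$-monomial $g$, the entry of $\varphi$ at $g$ in block $i$ is $\ip ug$. In particular $\|u\|_e\ge1$. We claim that, except with probability $k\beta$,
\begin{equation}\label{eq:either}
\viol_{e+\kappa-1}(u)>\omega\qquad\text{or}\qquad\|u\Pi_i\|_{e+k\Delta}\ge\omega .
\end{equation}
Suppose the first alternative fails, and let $u_j$ be $u$ times the first $j$ factors of $\Pi_i$. Each factor has cost $(R,1/\gamma)$. For $j<k$, Equation~\ref{eq:cost} gives
\[
\viol_{e+(j+1)\Delta}(u_j)\le\gamma^{-j}\omega\le\gamma(\gamma/4)^j .
\]
By induction and the second bound in Lemma~\ref{lem:split}, $\|u_j\|_{e+j\Delta}\ge(\gamma/4)^j$ except with probability $j\beta$. Taking $j=k$ proves the claim.

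Given $X_1,\dots,X_k$, we have $\ip\varphi{a_l}=\ip\rho v$ for a vector $v$ whose entries include all the numbers $\ip u{\Pi_ig}$ and $\ip u{V_jg'}$. Expanding a term into monomials shows that Equation~\ref{eq:either} implies $\|v\|_2\ge\eta$. By Lemma~\ref{lem:spread}, we then have $|\ip\rho v-\theta|>\eta$ except with probability $\beta$.\qed
\end{proof}

By Lemmas~\ref{lem:layers} and~\ref{lem:detno} and Equation~\ref{eq:choice}, in the unsatisfiable case every ReLU network of depth at most $T=L+1$ and size at most $n^K$ has error at least $\frac12-n^{-K}$ on $D$. Together with Lemma~\ref{lem:detyes}, this proves Theorem~\ref{thm:det}.

\end{document}
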